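# Traps at the Sensor Horizon of Stochastic Artificial Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an agent that seeks the minimum of a convex function among convex obstacles by following a noisy estimate of the gradient of a Rimon–Koditschek potential. The estimate is biased for two reasons: each obstacle is replaced by a fitted shape, and obstacles beyond the range of the sensor are ignored. We ask which of these errors can defeat the agent when the order $k$ of the potential is large. The fitted shape cannot. For every smooth tangent fit, whatever its curvature, and for all but finitely many ranges, the agent converges with probability one. The range can. In $\mathbb R^n$ there is a world of $n$ equal balls with a trap at every large order. This example needs an exact alignment, but near alignments determine the tuning in large environments. In a random forest of radius $D$, the largest order with a trap, divided by $D^{2+1/(n-1)}$, converges to a Fréchet law. A planar forest thus requires $k$ of order $D^3$, whereas $O(D^2)$ suffices with unlimited range and $O(D)$ suffices if obstacles fade out gradually.

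## I. Introduction

An agent that measures the gradient of a convex function can find its minimum by moving downhill. When there are obstacles, a common remedy is to add a repulsive term for each of them [1]. The potential of Koditschek and Rimon [2] does so with an order parameter $k$ that sets the strength of attraction relative to repulsion. Among disjoint balls it has no spurious local minimum once $k$ is large. The same holds for convex objectives and sufficiently curved convex obstacles [3].

This potential requires an exact description of every obstacle. Paternain and Ribeiro [4] replace its gradient by an estimate built from noisy local measurements, in which a circle or an ellipse is fitted to each obstacle within a range $c$. Their convergence theorem makes two structural hypotheses on the resulting bias. The first, a regularity assumption, bounds the bias by a structural stability margin that depends on $k$. They leave open whether this truly restricts the shapes that can be fitted. The second hypothesis is that the discontinuities of the bias lie away from the obstacles. However, the bias jumps on the *horizon* of each obstacle, that is, the surface on which it comes into range. Once $c$ exceeds the gap between two obstacles, the horizon of one can cut through the other. This suggests the question studied here. Can the horizon itself trap the agent, and if so, how large must $k$ be to prevent it?

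Other treatments of local sensing avoid the question. Obstacles are remembered after they are discovered in [3], [9], and their influence decays smoothly to zero in [1], [10]. Sufficient values of $k$ for sphere worlds are computed in [8], and [9] removes tuning in the plane through a change of coordinates. Later work on convex objectives treats source seeking [5], corrects the dynamics for curvature [6], or injects noise that persists away from the goal [7]. General results on biased stochastic gradients bound the asymptotic error in terms of the bias [12], but do not single out the goal among the stationary points. Random forests appear as a model for navigation in [11], where the issue is the speed of flight. We know of no earlier limit law for the order parameter.

We first show that the regularity assumption is unnecessary. For any smooth tangent fit (Section III) and all but finitely many ranges, the agent converges with probability one for large $k$, even when horizons cross obstacles (Theorem 1, Section IV). The exceptional ranges cannot be admitted, since two discs in the plane can create a trap for every large $k$ (Theorem 2, Section V). Our main result is that these traps determine the order needed in a random forest, for which we find the growth exponent and the limit law (Theorem 3, Section VI). In the plane this gives the limiting probability that the method of [4] succeeds from every initial position (Corollary 1).

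## II. Problem Formulation

Let $n\ge2$ and let the workspace $\mathcal X\subset\mathbb R^n$ be compact and convex. The obstacles are $\mathcal O_i=\{\beta_i<0\}$ for $i=1,\dots,m$, and the free space is $\mathcal F=\mathcal X\setminus\bigcup_i\mathcal O_i$. The goal $x^*$ is the minimizer of a function $f_0\ge0$. Smooth means infinitely differentiable, up to the boundary when there is one.

**Assumption 1 (World).** The functions $f_0$ and $\beta_i$ are smooth and strongly convex. The obstacles are nonempty, their closures are disjoint and lie in the interior of $\mathcal X$, and $x^*$ lies in the interior of $\mathcal F$.

Call $p\in\partial\mathcal O_i$ a *stall point* if $\nabla f_0(p)$ is a positive multiple of $\nabla\beta_i(p)$. Let $\mathcal P$ be the set of stall points.

**Assumption 2 (Curvature).** Every stall point is a nondegenerate critical point of the restriction of $f_0$ to the boundary of its obstacle, and is not a local minimum of that restriction.

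The set $\mathcal P$ is then compact and discrete, hence finite. Assumption 2 follows from the condition used in [3], [4], namely

$$\frac{\lambda_{\max}}{\lambda_{\min}}\,\frac{\nabla\beta_i(x)^T(x-x^*)}{\|x-x^*\|^2}<\mu^i_{\min}\quad\text{on }\partial\mathcal O_i, \tag{1}$$

where $\lambda_{\min}I\preceq\nabla^2f_0\preceq\lambda_{\max}I$ and $\nabla^2\beta_i\succeq\mu^i_{\min}I$. Indeed, if $\nabla f_0(p)=\alpha\nabla\beta_i(p)$ with $\alpha>0$, strong convexity and (1) give $\alpha\mu^i_{\min}>\lambda_{\max}$. Hence $\nabla^2f_0-\alpha\nabla^2\beta_i$ is negative definite at $p$.

With $\beta=\prod_{i=1}^m\beta_i$, the Rimon–Koditschek potential is $f_0/(f_0^k+\beta)^{1/k}$. On $\mathcal F^\circ=\{x\in\mathcal F:f_0\beta>0\}$ it is an increasing function of

$$\psi_k=k\log f_0-\log\beta .$$

Let $d_i$ be the distance to $\mathcal O_i$ and let $\mathbf n_i=\nabla d_i$. For a range $c\in(0,\infty]$, the agent at $x$ senses the obstacles in $\mathcal A(x)=\{i:d_i(x)\le c\}$. The horizon of obstacle $i$ is $\{d_i=c\}$.

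At time $t$ the agent obtains estimates $(\hat f_0,\hat\nabla f_0)$ of the objective and its gradient. For each sensed obstacle it obtains the value and gradient $(\hat\beta_i,\hat v_i)$ of a fitted obstacle function. The update of [4] is

$$x_{t+1}=x_t-\varepsilon_t\hat g_t,\qquad 
\hat g_t=\hat\nabla f_0\prod_{i\in\mathcal A(x_t)}\hat\beta_i-\frac{\hat f_0}{k}\sum_{i\in\mathcal A(x_t)}\hat v_i\prod_{j\in\mathcal A(x_t)\setminus\{i\}}\hat\beta_j, \tag{2}$$

where $\varepsilon_t=\varepsilon_0/(1+\zeta t)$ and $\varepsilon_0,\zeta>0$. Given the past $\mathcal G_t$, these pairs of estimates are independent, with means $(f_0,\nabla f_0)$ and $(\tilde\beta_i,\tilde v_i)$ evaluated at $x_t$. Hence $\mathbb E[\hat g_t\mid\mathcal G_t]=\bar g(x_t)$, where on $\mathcal F^\circ$

$$\bar g=\frac{f_0}{k}\Big(\prod_{i\in\mathcal A}\tilde\beta_i\Big)G_k,\qquad G_k=k\nabla\log f_0-\sum_{i\in\mathcal A}\frac{\tilde v_i}{\tilde\beta_i}. \tag{3}$$

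**Assumption 3 (Iterates and noise).** Almost surely $x_t\in\mathcal F$ and $\|\hat g_t\|\le B$ for all $t$. There is a continuous positive function $\gamma_0$ on $\mathcal F^\circ$ such that, whenever $x_t\in\mathcal F^\circ$,
$$\mathbb E\big[(u^T(\hat g_t-\bar g(x_t)))^+\mid\mathcal G_t\big]\ge\gamma_0(x_t)\quad\text{for all unit vectors }u.$$

Our subject is convergence, so we take safety as given. Obstacle avoidance follows for small $\varepsilon_0$ when $-\hat g_t$ points away from nearby obstacles [4, Lemma 1]. The update has no term for $\partial\mathcal X$, and none is needed if $\mathcal X$ is a large ball and the gradient noise is bounded. Some excitation condition is necessary, because a noiseless agent never leaves a zero of $\bar g$.

## III. Sensor Models

We require only that the fitted obstacle agree with the true one to first order at contact.

**Assumption 4 (Tangent fit).** The means $\tilde\beta_i$ and $\tilde v_i$ are smooth on $\mathcal F$ and do not depend on $k$. On $\partial\mathcal O_i$ they satisfy $\tilde\beta_i=0$ and $\tilde v_i=\nabla\tilde\beta_i\ne0$. Elsewhere in $\mathcal F$ we have $\tilde\beta_i>0$.

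### A. Circle and Ellipse Fitting

The circle fit of [4] uses independent estimates of distance, normal and radius. Its means are

$$\tilde\beta_i=d_i^2+2R_id_i+\sigma_i^2,\qquad \tilde v_i=2(d_i+R_i)\mathbf n_i, \tag{4}$$

where $\sigma_i^2$ is the variance of the distance estimate. Assumption 4 holds if $\sigma_i^2$ is smooth and $O(d_i^2)$. The radius $R_i$ may be any smooth positive function, related to the true curvature or not.

Likewise, suppose that at $x$ the agent fits a quadratic, depending smoothly on $x$, that vanishes at the nearest point of $\mathcal O_i$ and has gradient $a_i(x)\mathbf n_i$ there, with $a_i>0$. Its value and gradient at $x$ are $a_id_i+O(d_i^2)$ and $a_i\mathbf n_i+O(d_i)$. Thus tangent ellipsoids satisfy Assumption 4 as well.

### B. Fading Range

Let $a:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,c/2]$ and to zero on $[c,\infty)$. Suppose that the agent keeps each obstacle independently with probability $a(d_i)$, and otherwise sets $(\hat\beta_i,\hat v_i)=(1,0)$. The means become $a\tilde\beta_i+1-a$ and $a\tilde v_i$, which again satisfy Assumption 4. This sensor uses nothing beyond distance $c$, but formally it is a sensor of infinite range and has no horizons.

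### C. The Bias

A smooth function that vanishes on $\partial\mathcal O_i$ is a smooth multiple of $\beta_i$. Under Assumption 4 the quotient $\tilde\beta_i/\beta_i$ is therefore smooth and positive on $\mathcal F$, and

$$\frac{\tilde v_i}{\tilde\beta_i}-\nabla\log\beta_i=\frac{\tilde v_i-\nabla\tilde\beta_i}{\tilde\beta_i}+\nabla\log\frac{\tilde\beta_i}{\beta_i}$$

is smooth on $\mathcal F$. It follows that

$$G_k=\nabla\psi_k+b, \tag{5}$$

where $b$ is bounded, independent of $k$, and smooth off the horizons.

## IV. Ranges in General Position

Let $\mathcal P^*=\mathcal P$ if $f_0(x^*)=0$, and $\mathcal P^*=\mathcal P\cup\{x^*\}$ otherwise. Call $c$ *regular* if no point of $\mathcal P^*$ lies on a horizon. All but finitely many ranges are regular, and so is $c=\infty$.

By (5), the bias matters only where $\nabla\psi_k$ is bounded. The next lemma describes that region through the perturbed optimality conditions familiar from barrier methods [13].

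**Lemma 1.** *Let Assumptions 1 and 2 hold and fix $M>0$. For large $k$ there are smooth maps $X_p:\{\|w\|\le M\}\to\mathcal F^\circ$, one for each $p\in\mathcal P^*$, such that the solutions of $\nabla\psi_k(x)=w$ are exactly the points $X_p(w)$. Uniformly in $w$,*
$$\|X_p(w)-p\|+\|DX_p(w)\|=O(1/k).$$
*If $p\in\mathcal P$, then $\nabla^2\psi_k(X_p(w))$ has a negative eigenvalue.*

*Proof.* Let $p\in\mathcal P\cap\partial\mathcal O_i$ and write $\nabla\log f_0(p)=\alpha_p\nabla\beta_i(p)$. With $\epsilon=1/k$, the equation $\nabla\psi_k(x)=w$ is equivalent to

$$\nabla\log f_0-\alpha\nabla\beta_i=\epsilon w+\epsilon\sum_{j\ne i}\nabla\log\beta_j,\qquad \alpha\beta_i=\epsilon. \tag{6}$$

Regard $(\epsilon,\epsilon w)$ as the parameter. When it vanishes, $(p,\alpha_p)$ is a solution, and the Jacobian in $(x,\alpha)$ is
$$\begin{pmatrix}L_p&-\nabla\beta_i\\ \alpha_p\nabla\beta_i^T&0\end{pmatrix},\qquad L_p=\nabla^2\log f_0(p)-\alpha_p\nabla^2\beta_i(p).$$
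By Assumption 2, $L_p$ is nondegenerate on the tangent space of $\partial\mathcal O_i$, so the Jacobian is invertible. The implicit function theorem gives a locally unique solution that is smooth in $(\epsilon,\epsilon w)$. This yields $X_p$ and the stated bounds, and $\beta_i(X_p)=\epsilon/\alpha>0$. If $f_0(x^*)>0$, apply the same theorem at $x^*$ to $\nabla\log f_0=\epsilon w+\epsilon\nabla\log\beta$.

To exclude other solutions, take a convergent sequence of points with $\|\nabla\psi_k\|\le M$ and $k\to\infty$. If its limit is on $\partial\mathcal O_i$, then (6) shows that the limit is a stall point $p$ and that $\alpha\to\alpha_p$. Otherwise $\nabla\log f_0\to0$ along the sequence. This forces the limit to be $x^*$ with $f_0(x^*)>0$, because $\|\nabla\log f_0\|$ diverges at a zero of $f_0$. In both cases local uniqueness applies.

Finally, for unit $u\perp\nabla\beta_i(X_p(w))$ we have $u^T\nabla^2\psi_k\,u/k=u^TL_pu+o(1)$. By Assumption 2 this is negative for a suitable $u$. ∎

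Since $X_p$ contracts distances by a factor $O(1/k)$, the bias is nearly constant on its image. A constant bias is a gradient, and can be absorbed into the potential.

**Lemma 2.** *Let Assumptions 1, 2 and 4 hold and let $c$ be regular. For large $k$ there is a smooth function $\kappa$ on $\mathbb R^n$ such that $V=\psi_k+\kappa$ satisfies*

$$\|G_k-\nabla V\|\le\tfrac12\|\nabla V\|\quad\text{on }\mathcal F^\circ. \tag{7}$$

*The zeros of $G_k$ are points $y_p=p+O(1/k)$, one for each $p\in\mathcal P^*$. For $p\in\mathcal P$, the matrix $DG_k(y_p)$ has an eigenvalue with negative real part.*

*Proof.* Let $b_0=\sup\|b\|$. Fix smooth cutoffs $\chi_p$ with disjoint compact supports, each equal to one near its point $p$. Let $C_1$ bound the gradient of $\sum_p\chi_p(x)u_p^T(x-p)$ over all choices with $\|u_p\|\le b_0$. Apply Lemma 1 with $M=3(b_0+C_1)+1$.

Because $c$ is regular, $b$ is smooth near $p$. Thus $w\mapsto-b(X_p(w))$ maps the ball of radius $M$ into itself with Lipschitz constant $O(1/k)$. Let $w_p$ be its fixed point, and set
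$$y_p=X_p(w_p),\qquad \kappa(x)=\sum_p\chi_p(x)\,b(y_p)^T(x-p).$$
Where $\|\nabla\psi_k\|>M$, we have $\|G_k-\nabla V\|\le M/3$ and $\|\nabla V\|\ge2M/3$. Every other point has the form $X_p(w)$, and there
$$\nabla V=w-w_p,\qquad G_k-\nabla V=b(X_p(w))-b(X_p(w_p)).$$
This proves (7) and identifies the zeros.

The symmetric matrix $H=\nabla^2\psi_k(y_p)$ is the inverse of $DX_p(w_p)$, so its eigenvalues have modulus at least a constant times $k$. Since $Db(y_p)=O(1)$, no eigenvalue of $H+t\,Db(y_p)$ meets the imaginary axis for $t\in[0,1]$. The last claim now follows from Lemma 1. ∎

We use two results on stochastic approximation, stated for (2) under Assumption 3.

- **[14, Proposition 3].** Let $\Phi$ be bounded below with Lipschitz gradient. If $\nabla\Phi^T\bar g\ge\gamma\|\nabla\Phi\|^2$ on $\mathcal F$ for some $\gamma>0$, then $\nabla\Phi(x_t)\to0$ almost surely.
- **[15, Theorem 1].** Let $y$ be an interior point of $\mathcal F^\circ$ near which $\bar g$ is $C^2$. If $\bar g(y)=0$ and $D\bar g(y)$ has an eigenvalue with negative real part, then $\mathbb P(x_t\to y)=0$.

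**Theorem 1.** *Let Assumptions 1, 2 and 4 hold and let $c$ be regular. There is $K$ such that, for every $k>K$ and every $x_0\in\mathcal F$, iterates (2) satisfying Assumption 3 converge almost surely to a deterministic point $\bar x$. If $f_0(x^*)=0$ then $\bar x=x^*$. Otherwise $\|\bar x-x^*\|=O(1/k)$.*

*Proof.* With $\kappa$ from Lemma 2, define
$$\Phi=\frac{f_0}{(f_0^k+\beta e^{-\kappa})^{1/k}}.$$
This function is $C^2$ near $\mathcal F$, so it agrees there with a compactly supported $C^2$ function on $\mathbb R^n$. On $\mathcal F^\circ$, the fields $\nabla\Phi$ and $\bar g$ equal $f_0\beta\nabla V$ and $f_0\beta G_k$ up to scalar factors bounded between positive constants. Hence (7) gives $\nabla\Phi^T\bar g\ge\gamma\|\nabla\Phi\|^2$ there.

On $\partial\mathcal O_i$ both fields are negative multiples of $\nabla\beta_i$, bounded away from zero. At a zero of $f_0$ both vanish. The inequality therefore holds on all of $\mathcal F$, possibly with a smaller $\gamma$.

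By [14], $\nabla\Phi(x_t)\to0$. The zeros of $\nabla\Phi$ in $\mathcal F$ are the points $y_p$, together with $x^*$ when $f_0(x^*)=0$. They are finite in number and the steps tend to zero, so $x_t$ converges to one of them. For $p\in\mathcal P$, the matrix $D\bar g(y_p)$ is a positive multiple of $DG_k(y_p)$, and [15] excludes this limit. ∎

Theorem 1 settles the question left in [4, Section III-C] for all smooth tangent fits: the regularity assumption is not needed. An agent that misjudges curvature still descends, on average, a Rimon–Koditschek potential of the true world, with $\beta$ replaced by $\beta e^{-\kappa}$. With a fading range the theorem has no exceptional cases. We show next that an abrupt range has them.

## V. Traps at the Horizon

From now on $f_0(x)=\|x\|^2$ and the obstacles are unit balls, which we call trees. Their centers satisfy $2\le\|q_i\|\le D$, the gaps between them are at least $\delta\in(0,1]$, and $\mathcal X$ is the ball of radius $2D$ about the origin. Condition (1) holds in these worlds. We take $c>1$ and write $\ell=1+c$ for the radius of a horizon.

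The agent uses the circle fit (4) with the correct radius and with $\sigma_i=sd_i$, where $s\ge0$. Then

$$G_k(x)=\frac{2kx}{\|x\|^2}-\sum_{i:\,d_i\le c}\omega(d_i)\mathbf n_i,\qquad \omega(d)=\frac{2(1+d)}{d\,(2+(1+s^2)d)}. \tag{8}$$

Note that $\omega(d)\le2/d$ and that $\omega(d)-1/d$ is smooth at zero. Off the horizons, $G_k$ is the gradient of the continuous function

$$\Psi_k(x)=k\log\|x\|^2-\sum_i\int_1^{\min(d_i(x),c)}\omega(t)\,dt .$$

Each tree contributes the maximum of a smooth function and a constant. So $\Psi_k$ has a convex crease along every horizon.

**Definition 1.** A *trap* is a local minimum of $\Psi_k$ in the interior of $\mathcal F^\circ$. An interior point $y$ of $\mathcal F^\circ$ is an *attracting trap* if

$$G_k(x)^T(x-y)\ge\|x-y\|^2\quad\text{for all }x\text{ near }y. \tag{9}$$

A point $x\in\mathcal F^\circ$ is *stationary* if

$$\frac{2kx}{\|x\|^2}=\sum_i\lambda_i\,\omega(d_i)\mathbf n_i, \tag{10}$$

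with $\lambda_i=1$ if $d_i<c$, $\lambda_i=0$ if $d_i>c$, and $\lambda_i\in[0,1]$ if $d_i=c$. A *corner* is a stationary point that lies on at least $n-1$ horizons.

Integrating (9) along rays from $y$ shows that an attracting trap is a trap. Every trap is stationary, by the first order condition for a sum of maxima. Equation (10) is the usual convexification of a discontinuous field [16]. The next lemma shows that attracting traps do capture the noisy agent.

**Lemma 3.** *Let (9) hold on a closed ball of radius $r$ about $y$ contained in $\mathcal F^\circ$, and let $\|\hat g_t\|\le B$. Then*
$$\mathbb P(x_t\to y)\ge1-\frac{\|x_0-y\|^2+B^2\sum_t\varepsilon_t^2}{r^2}.$$

*Proof.* On the ball, the factor multiplying $G_k$ in (3) is at least some $\gamma>0$. Put $S_t=\|x_t-y\|^2+B^2\sum_{u\ge t}\varepsilon_u^2$. Until the first exit from the ball,
$$\mathbb E[S_{t+1}\mid\mathcal G_t]\le S_t-2\gamma\varepsilon_t\|x_t-y\|^2.$$
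The maximal inequality for nonnegative supermartingales bounds the probability of exit by $S_0/r^2$. If there is no exit, then almost surely $S_t$ converges and $\sum_t\varepsilon_t\|x_t-y\|^2<\infty$. Hence $x_t\to y$. ∎

To locate the traps, say that tree $i$ *owns* the points with $d_i<\delta/2$. Let $W\ge1$ bound, throughout $\mathcal F$, the sum of $\omega(d_j)+\|D(\omega(d_j)\mathbf n_j)\|$ over the trees with $\delta/2\le d_j\le c$. For finite $c$, a volume bound on the number of these trees lets us choose $W$ depending only on $n,c,\delta,s$.

For a tree with center $\rho e$, where $\|e\|=1$, write

$$p=(\rho+1)e,\qquad F=2k/\rho,\qquad P=I-ee^T .$$

Here $p$ is the stall point of the tree and $F$ measures the attraction near it.

**Lemma 4.** *Suppose that a tree has $F\ge50W$. Then every stationary point that it owns is within $13W/F$ of $p$, and every trap that it owns is a corner. If $k\ge25WD$, all trees have $F\ge50W$ and every stationary point has an owner.*

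*Proof.* Let $x=\rho e+(1+d)\mathbf n$ be stationary and owned by the tree, so that $d<1/2$ and $\|x\|\le2\rho$. Let $w$ be the contribution of the other trees to the right side of (10). Then $\|w\|\le W$, so $\omega(d)\ge F/2-W\ge F/4$ and $d\le8/F$. Rewrite (10) as

$$Ae=T\mathbf n+w,\qquad A=\frac{F\rho^2}{\|x\|^2}\ge\frac F4,\qquad T=\omega(d)-\frac{2k(1+d)}{\|x\|^2}. \tag{11}$$

The component of $e$ orthogonal to $\mathbf n$ has norm at most $4W/F\le0.08$. Since $\omega(d)>W$, equation (10) also gives $0<x^T\mathbf n=\rho\,e^T\mathbf n+1+d$, so $e^T\mathbf n>-3/4$. Hence $e^T\mathbf n\ge0.99$, $\|\mathbf n-e\|\le5W/F$ and $T\ge11W$. The bound on $\|x-p\|$ follows.

Suppose that $x$ lies on at most $n-2$ horizons. Choose a unit vector $u$ orthogonal to $\mathbf n$ and to their normals. The line $x+tu$ is tangent to these horizons, so their terms in $\Psi_k$ are constant on it. The remaining terms are smooth near $t=0$, and

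$$\frac{d^2}{dt^2}\Psi_k(x+tu)\Big|_{t=0}\le\frac{2k}{\|x\|^2}-\frac{\omega(d)}{1+d}+W=-\frac{T}{1+d}+W<0. \tag{12}$$

Thus $x$ is not a trap.

If $k\ge25WD$, then $F\ge2k/D\ge50W$ for all trees. At a point with no owner, the right side of (10) has norm at most $W$ and the left side has norm at least $k/D$, so the point is not stationary. ∎

A trap therefore needs $n-1$ horizons that pass within $O(1/F)$ of a stall point. We now determine when such horizons do produce one.

Fix $e$ and unit vectors $\nu_1,\dots,\nu_{n-1}$ whose projections $P\nu_j$ span $e^\perp$. Fix also a finite set $\mathcal B$, none of whose points is at distance $\ell$ from $e$. Suppose that the other centers within distance $\ell+2$ of the center $\rho e$ are the points of $\rho e+\mathcal B$ together with

$$q_j=p-(\ell+\theta_j)\nu_j,\qquad j=1,\dots,n-1. \tag{13}$$

Thus $\theta_j=d_j(p)-c$ is the amount by which the $j$th horizon misses $p$. Let $w_0$ be the sum of $\omega(d_i)\mathbf n_i$ at $p$ over the sensed trees of $\rho e+\mathcal B$. It does not depend on $\rho$. Define

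$$w(\lambda)=w_0+\omega(c)\sum_{j=1}^{n-1}\lambda_j\nu_j,\qquad 
Z=\Big\{\big(\nu_j^T(Pw(\lambda)-e)\big)_{j=1}^{n-1}:\lambda\in[0,1]^{n-1}\Big\}. \tag{14}$$

The set $Z$ is a parallelepiped of volume $\omega(c)^{n-1}\det(\nu_j^TP\nu_l)_{j,l}>0$.

**Lemma 5.** *Consider a sequence of such worlds and orders in which $e,\nu,\mathcal B,c,\delta,s$ are fixed, while $\rho\to\infty$, $F\to\infty$ and $\theta\to0$.*

*(i) If the tree at $\rho e$ owns a corner in every term of the sequence, then $\operatorname{dist}(F\theta,Z)\to0$.*

*(ii) If $F\theta$ converges to an interior point of $Z$, then the tree eventually owns an attracting trap.*

*Proof.* See Appendix A. ∎

Raising the order moves $F\theta$ out of $Z$ unless $\theta=0$. This gives the following result.

**Theorem 2.** *For every $n\ge2$, finite $c>1$ and $s\ge0$, there is a world of $n$ disjoint unit balls in $\mathbb R^n$ that has an attracting trap for every sufficiently large $k$. A world with fewer than $n$ trees has no trap for large $k$.*

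*Proof.* Let $e_1,\dots,e_{n-1},e$ be orthonormal. Take $\mathcal B=\emptyset$, $\theta=0$ and

$$\nu_j=\cos\phi\;e_j+\sin\phi\;e,\qquad\text{so that}\qquad Z=\big[-\sin\phi,\ \omega(c)\cos^2\phi-\sin\phi\big]^{n-1}. \tag{15}$$

At $\phi=0$ the distances between centers are $\sqrt{1+\ell^2}$ or $\sqrt2\,\ell$. They therefore exceed $\ell>2$ for small $|\phi|$. For small $\phi>0$ the origin is interior to $Z$. By Lemma 5(ii), there is $N$ such that an attracting trap exists whenever $\rho,F\ge N$. Fix one such $\rho$, large enough that all centers have norm at least two. Every $k\ge N\rho/2$ then has an attracting trap.

For the second claim, Lemma 4 shows that at large order a trap requires an owner and $n-1$ other trees. ∎

In the plane the mechanism is simple. The agent starts to slide off the back of one disc. In doing so it brings a second disc into range and is pushed back, after which it loses sight of the second disc again. Raising $k$ strengthens the slide, but it also moves the agent closer to the stall point, and the two effects cancel.

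The example does not contradict [4, Theorem 3], whose hypotheses exclude discontinuities near obstacles. It shows that the circle fit need not satisfy that hypothesis, and that convergence can then fail.

## VI. Random Forests

Theorem 2 uses an exact alignment. A large forest contains many approximate ones, and each remains harmful up to an order inversely proportional to its misalignment.

We use Matérn's hard-core model [17]. Let $\Pi$ be a Poisson process of intensity $\varrho>0$ in $\mathbb R^n$, and fix $h$ with $2<h\le1+c<\infty$. A point of $\Pi$ is *kept* if no other point is within distance $h$. The forest of radius $D$ has a unit ball at each kept point $q$ with $2\le\|q\|\le D$. Section V applies with $\delta=\min(h-2,1)$. Define

$$K_D=\sup\{k>0:\Psi_k\text{ has a trap}\},\qquad k_D=D^{2+1/(n-1)},$$

with $K_D=0$ if the set is empty.

The constants in the limit law are as follows. Fix a unit vector $e$. Given $\nu\in(\mathbb S^{n-1})^{n-1}$, add the points $0,e-\ell\nu_1,\dots,e-\ell\nu_{n-1}$ to $\Pi$. Let $\mathcal K$ be the event that these $n$ points are all kept, and let $\mathcal B$ consist of the other kept points within $\ell+2$ of the origin. With $Z$ given by (14), set

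$$\Lambda=\frac{\varrho^n\,\ell^{(n-1)^2}\,|\mathbb S^{n-1}|}{2^{n-1}(2n-1)(n-1)!}\int\mathbb E\big[\mathbf 1_{\mathcal K}\operatorname{vol}Z\big]\,d\nu, \tag{16}$$

where $d\nu$ is the product of surface measures. Define $\hat\Lambda$ in the same way, with $Z$ replaced by $\hat Z=\operatorname{conv}(Z\cup\{0\})$. By isotropy, neither constant depends on $e$.

**Theorem 3.** *We have $0<\Lambda<\hat\Lambda<\infty$. For every $\tau>0$, the following hold as $D\to\infty$.*

*(i) At order $k=\tau k_D$, the number of trees that own a trap converges in distribution to a Poisson variable of mean $\Lambda\tau^{1-n}$. With probability tending to one, every tree that owns a corner owns an attracting trap.*

*(ii) The largest order with a trap satisfies*
$$\mathbb P(K_D\le\tau k_D)\to\exp(-\hat\Lambda\tau^{1-n}).$$

*Proof.* See Appendix B. ∎

The strict inequality between the constants shows that raising the order can do harm. With limiting probability $\exp(-\Lambda\tau^{1-n})-\exp(-\hat\Lambda\tau^{1-n})>0$, the order $\tau k_D$ is free of traps while some larger order is not.

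In the plane, part (i) decides whether the stochastic method succeeds.

**Corollary 1.** *Let $n=2$ and $k=\tau D^3$. With probability tending to $e^{-\Lambda/\tau}$, the forest is such that iterates satisfying Assumption 3 converge almost surely to the goal from every initial position. With probability tending to $1-e^{-\Lambda/\tau}$, it has an attracting trap.*

*Proof.* See Appendix C. ∎

The planar constant is explicit when $s=0$ and $c\ge2h$. The two exclusion discs that define $\mathcal K$ are then disjoint. Writing $\bar\varrho=\varrho e^{-\varrho\pi h^2}$ for the density of trees, (16) becomes

$$\Lambda=\frac{2\pi^2}{3}\,\bar\varrho^{\,2}\,\frac{\ell^2}{\ell^2-1}.$$

This does not tend to zero as the range grows. The jump of the field across a horizon becomes smaller, but proportionally more horizons pass near each tree. What helps is to remove the jump.

**Proposition 1.** *There is a constant $C$, independent of $D$, such that the forest has no trap for $k\ge CD$ if the range fades as in Section III-B, and no trap for $k\ge CD^n$ if the range is unlimited.*

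*Proof.* Fading replaces the truncated profile in (8) by a smooth one that equals $\omega$ on $(0,1/2]$ and vanishes beyond $c$. The proof of Lemma 4 applies with $W=O(1)$. With unlimited range it applies with $W=O(D^{n-1})$, since each tree contributes $O(1/d_j)$ and there are $O(r^{n-1})$ trees at distance between $r$ and $r+1$, for $r\ge1$. In both cases there are no horizons, so (12) excludes traps once $k\ge25WD$. ∎

For unlimited range the power $D^n$ cannot be avoided. If $s=0$ and $\|x\|\ge D+2$, each tree satisfies $x^T\omega(d_i)\mathbf n_i>1$, so $x^TG_k<2k-m$. Unless $k>m/2$, an agent there drifts away from the forest, and $m$ is of order $D^n$ with high probability. An abrupt range thus needs a larger order than unlimited range in the plane, and a smaller one when $n\ge3$.

## VII. Conclusions

We separated the two sources of bias in a locally estimated Rimon–Koditschek gradient. Errors in the curvature of a tangent fit are harmless at large order. An abrupt sensing range can create traps at every large order, and in a random forest these traps persist up to order $D^{2+1/(n-1)}$. Discarding distant obstacles at random, with a smoothly varying probability, lowers the required order to $O(D)$.

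The forest results concern guarantees from every initial position. They do not estimate the chance that one given trajectory meets a trap. For $n\ge3$, a forest without traps may still have saddle points on horizons, and we have not proved that the iterates avoid those.

## Appendix

### A. Proof of Lemma 5

Write $x=p+\xi/F$, and let $d$ and $\mathbf n$ refer to the tree at $\rho e$. Since $\mathbf n_j(p)=\nu_j$, uniformly for bounded $\xi$ we have

$$F\,(d_j(x)-c)=F\theta_j+\nu_j^T\xi+o(1). \tag{17}$$

*Part (i).* Let $x$ be the corner. By Lemma 4, $\xi$ is bounded. Eventually $x$ lies on no horizon from $\rho e+\mathcal B$, so it lies on all $n-1$ horizons of (13). Hence $w=w(\lambda)+o(1)$ in (11), with $\lambda\in[0,1]^{n-1}$.

Since $\|x\|/\rho\to1$, equation (11) gives successively $A/F\to1$, $T/F\to1$ and $\omega(d)/F\to1$. Thus $Fd\to1$. It also gives $P\mathbf n=-Pw/T$, while $1-e^T\mathbf n=O(F^{-2})$. Therefore
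$$\xi=Fd\,\mathbf n+F(\mathbf n-e)=e-Pw(\lambda)+o(1).$$
The left side of (17) vanishes, and the claim follows.

*Part (ii).* Let $F\theta\to z\in\operatorname{int}Z$. Let $R_\lambda$ be the field obtained from $G_k$ by giving the $j$th tree of (13) the constant weight $\lambda_j$, whether or not it is in range. This field is smooth near $p$ outside the tree at $\rho e$. Consider the map between spaces of dimension $2n-1$ given by
$$(\xi,\lambda)\mapsto\Big(PR_\lambda(x),\ \ e^TR_\lambda(x)/F,\ \ \big(F(d_j(x)-c)\big)_j\Big).$$
Locally uniformly on $\{e^T\xi>0\}$ we have $Fd\to e^T\xi$, $FP\mathbf n\to P\xi$ and $2kPx/\|x\|^2\to0$. The map therefore converges locally uniformly to
$$\Big(-\frac{P\xi}{e^T\xi}-Pw(\lambda),\ \ 1-\frac1{e^T\xi},\ \ \big(z_j+\nu_j^T\xi\big)_j\Big).$$

Let $\lambda^*\in(0,1)^{n-1}$ correspond to $z$ in (14). The limit map vanishes at $(e-Pw(\lambda^*),\lambda^*)$. A vector $(\xi',\lambda')$ in the kernel of its Jacobian there satisfies $e^T\xi'=0$ and $\nu_j^T\xi'=0$ for all $j$, so $\xi'=0$. It then satisfies $\sum_j\lambda_j'P\nu_j=0$, so $\lambda'=0$. The zero is thus nondegenerate. By stability of the Brouwer degree, the original map eventually has zeros that converge to it. We obtain a point $y$ owned by the tree and weights $\lambda\in(0,1)^{n-1}$ such that
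$$R_\lambda(y)=0,\qquad d_j(y)=c\ \text{ for all }j,\qquad Fd(y)\to1.$$

It remains to verify (9). Put $u=x-y$ and $H=DR_\lambda(y)$. We have
$$G_k(x)=R_\lambda(x)+\sum_j\big(\lambda_j-\mathbf 1\{d_j(x)\le c\}\big)\,\omega(d_j)\,\mathbf n_j(x).$$
The coefficient in parentheses is positive when $d_j(x)>c$ and negative otherwise. Its modulus lies between $\min(\lambda_j,1-\lambda_j)$ and one. Both $\mathbf n_j(x)^Tu$ and $\mathbf n_j(y)^Tu$ differ from $d_j(x)-c$ by at most $\|u\|^2$. Hence, for $x$ sufficiently near $y$,

$$G_k(x)^Tu\ge u^THu+\gamma\sum_j|\mathbf n_j(y)^Tu|-C\|u\|^2, \tag{18}$$

where $\gamma>0$ and $C$ does not depend on the term of the sequence.

Let $v$ be a unit vector orthogonal to all the $\mathbf n_j(y)$. Since $\mathbf n_j(y)\to\nu_j$ and the $P\nu_j$ span $e^\perp$, the vector $v$ is eventually unique up to sign, and $|v^Te|$ is bounded away from zero. Moreover,
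$$H=-\omega'(d)\,\mathbf n\mathbf n^T+O(F)=F^2\big(ee^T+o(1)\big).$$
So eventually $v^THv>C+2$. Fix such a term of the sequence. If $u/\|u\|$ is near $\pm v$, the quadratic terms in (18) sum to at least $\|u\|^2$. In all other directions the middle term is at least a positive constant times $\|u\|$, and it dominates for small $u$. This proves (9). ∎

### B. Proof of Theorem 3

The constants are finite because, on $\mathcal K$, the coordinates of points of $Z$ are bounded by $1+W$. Next take $\nu$ near the vectors in (15), with $\phi$ small and negative. The $n$ added points are more than $\ell\ge h$ apart. With positive probability $\Pi$ has no point within $\ell+2+h$ of the origin. Then $\mathcal K$ holds, $w_0=0$ and $0\notin Z$, so $\operatorname{vol}\hat Z>\operatorname{vol}Z>0$. This proves $0<\Lambda<\hat\Lambda$.

Set $k_0=\tau k_D$. For large $D$ we have $k_0\ge25WD$, so Lemma 4 applies at all orders $k\ge k_0$. Let $N$ count the trees that own a trap at order $k_0$, and let $\hat N$ count those that own a trap at some order $k\ge k_0$. We treat both counts together, on the completed probability space.

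We use the multivariate Mecke formula [18, Theorem 4.4]. It states that the expected sum of a nonnegative functional over ordered $j$-tuples of distinct points of $\Pi$ equals $\varrho^j$ times the integral of its expectation, taken with those $j$ points added to $\Pi$.

**Step 1: Alignments are isolated.** Put $e(q)=q/\|q\|$ and $\eta=13WD/(2k_0)$. Then $\eta\to0$ and $D^n\eta^{n-1}$ is constant. A *cluster* $(q,S)$ consists of a head $q\in\Pi$ with $2\le\|q\|\le D$, and a set $S$ of $n-1$ other points of $\Pi$ in the shell
$$\Sigma(q)=\big\{y:\big|\,\|y-q-e(q)\|-\ell\,\big|\le\eta\big\}.$$
By Lemma 4, each counted tree is the head of a cluster of trees. The expected number of clusters with head in a set $U$ is $O(\eta^{n-1}\operatorname{vol}U)$, which is $O(1)$ in total.

We claim that for fixed $L$, the expected number of pairs of distinct clusters $(q,S)$ and $(q',S')$ with $\|q-q'\|\le L$ tends to zero. All points of such a pair lie within a bounded distance of $q$. Heads with $\|q\|\le\sqrt D$ therefore contribute $o(1)$. For the other heads, $e(q')=e(q)+o(1)$ uniformly. We apply the Mecke formula to each pattern of shared points.

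- If $S'$ has a point outside $S\cup\{q\}$, integrating that point over $\Sigma(q')$ gives an additional factor $O(\eta)$.
- If $S'\subset S\cup\{q\}$ and $q'\notin S\cup\{q\}$, choose $y\in S'$. Then $\|q'+e(q)-y\|=\ell+o(1)$, so integrating over $q'$ gives an additional factor $o(1)$.
- Otherwise the clusters have the same points and different heads, so $q'\in S$ and $q\in S'$. The vector $q'-q$ is within $\eta$ of the sphere of radius $\ell$ about $e(q)$, and within $o(1)$ of the sphere of radius $\ell$ about $-e(q)$. These spheres are distinct, so the admissible set has volume $o(\eta)$ instead of $O(\eta)$.

This proves the claim.

**Step 2: The means converge.** By Step 1, up to an error $o(1)$ in expectation, we may count the clusters of trees whose head is counted. In the Mecke formula for this count, substitute
$$q=Du,\qquad F_0=\frac{2k_0}{\|q\|},\qquad q_j=q+e(q)-\Big(\ell+\frac{z_j}{F_0}\Big)\nu_j .$$
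Since $D^nF_0^{1-n}=(\|u\|/2\tau)^{n-1}$, the expectation is

$$\frac{\varrho^n\,\ell^{(n-1)^2}+o(1)}{(n-1)!}\int\Big(\frac{\|u\|}{2\tau}\Big)^{n-1}\mathbb E[I_D]\;dz\,d\nu\,du. \tag{19}$$

The domain is $2/D\le\|u\|\le1$ and $\|z\|_\infty\le13W/\|u\|$. The indicator $I_D$ records that the $n$ added points are centers of trees and that the head is counted. Replacing $I_D$ by one, on $0<\|u\|\le1$, gives an integrable majorant.

By stationarity, we may use one copy of $\Pi-q$ for all $D$. For almost every $(u,\nu)$, the vectors $P\nu_j$ are independent. In addition, almost surely no two points of the limiting configuration are exactly $h$ apart, and no point of $\Pi-q$ is at distance $\ell$ from $e(q)$. The set of kept points near the head then stabilizes as $D\to\infty$. Since $0<\|u\|<1$, the edges of the forest are eventually irrelevant. Off $\mathcal K$ the indicator is eventually zero. On $\mathcal K$ we are in the setting of Lemma 5, with
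$$F\theta=(k/k_0)\,z .$$

For $N$, that lemma gives $I_D\to\mathbf 1_{\mathcal K}\mathbf 1\{z\in Z\}$ whenever $z\notin\partial Z$.

For $\hat N$, suppose first that $z\notin\hat Z$. The ray $\{tz:t\ge1\}$ is then at positive distance from $Z$. By Lemma 5(i), applied along subsequences, the head eventually owns no corner at any order $k\ge k_0$. If instead $z$ is interior to $\hat Z$, then $tz$ is interior to $Z$ for some $t\ge1$, and Lemma 5(ii) applies at order $tk_0$. Hence $I_D\to\mathbf 1_{\mathcal K}\mathbf 1\{z\in\hat Z\}$ for almost every $z$.

Both $Z$ and $\hat Z$ lie in the domain of integration, and $\int_{\|u\|\le1}\|u\|^{n-1}du=|\mathbb S^{n-1}|/(2n-1)$. Dominated convergence in (19) gives
$$\mathbb EN\to\Lambda\tau^{1-n},\qquad \mathbb E\hat N\to\hat\Lambda\tau^{1-n}.$$

Lemma 5 gives the same limit for $\mathbb EN$ if we count owners of corners, or owners of attracting traps. The difference between these two counts is a nonnegative integer whose mean tends to zero. This proves the second assertion of (i).

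**Step 3: Poisson approximation.** Partition space into congruent cubes $Q$ of diameter one, and let $I_Q$ indicate that $Q$ contains the center of a counted tree. Each cube contains at most one center, so the count is $\sum_QI_Q$. The variable $I_Q$ depends only on $\Pi$ within a fixed distance of $Q$. It is therefore independent of the family of indicators outside a bounded neighborhood $\mathcal N_Q$.

By [19, Theorem 1], the total variation distance between the count and a Poisson variable with the same mean is at most
$$2\sum_Q\sum_{Q'\in\mathcal N_Q}\mathbb EI_Q\,\mathbb EI_{Q'}+2\sum_Q\sum_{Q'\in\mathcal N_Q\setminus\{Q\}}\mathbb E[I_QI_{Q'}].$$
The first sum is $O(D^{-n})$, because $\mathbb EI_Q=O(\eta^{n-1})=O(D^{-n})$. The second tends to zero by Step 1. This proves (i), and shows that $\mathbb P(\hat N=0)\to\exp(-\hat\Lambda\tau^{1-n})$.

Every trap of order at least $k_0$ has an owner, so
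$$\{K_D<k_0\}\subset\{\hat N=0\}\subset\{K_D\le k_0\}.$$
The limit is continuous in $\tau$, and (ii) follows. ∎

### C. Proof of Corollary 1

By Theorem 3(i), it suffices to prove convergence when $D$ is large and there is no corner. In the plane this means that no stationary point lies on a horizon.

At a stationary point, (12) shows that $\nabla^2\Psi_k$ is negative in the direction orthogonal to $\mathbf n$. In the direction $\mathbf n$ it is at least $-\omega'(d)-F-W$. This is positive, because $d\le8/F$ and $F$ is large. All stationary points are therefore nondegenerate saddles.

Let $\beta^c(d)=\exp\int_c^d\omega(t)\,dt$, which is $d$ times a smooth positive function. On $\mathcal F$ define
$$\Phi=\max_{S\subset\{1,\dots,m\}}\ \frac{f_0}{\big(f_0^k+\prod_{i\in S}\beta^c(d_i)\big)^{1/k}} .$$
Let $\partial\Phi(x)$ be the convex hull of the gradients of the pieces that attain the maximum. The piece $S=\mathcal A(x)$ attains it. By (3), there is $\gamma\in(0,1)$ such that
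$$-\bar g(x)\in\mathcal D(x):=\{-tv:\gamma\le t\le1/\gamma,\ v\in\partial\Phi(x)\}.$$
The map $\mathcal D$ is bounded, and has closed graph and convex values.

On the boundary of a tree, all the active gradients are negative multiples of its normal. So the compact set $\mathcal S=\{x:0\in\mathcal D(x)\}$ consists of the goal and the stationary points. All of these are isolated, and hence $\mathcal S$ is finite.

Along a solution of $\dot x\in\mathcal D(x)$, at almost every time all the active pieces have the same time derivative as $\Phi$. Therefore
$$\frac{d}{dt}\Phi(x)\le-\gamma\operatorname{dist}(0,\partial\Phi(x))^2 .$$

We now apply [20, Theorem 3.2], which in this setting states the following. Suppose that the iterates stay in $\mathcal F$ and that $\sum_t\varepsilon_t(\hat g_t-\bar g(x_t))$ converges. Suppose also that a continuous function takes finitely many values on $\mathcal S$, is nonincreasing along solutions, and is nonconstant along those that start outside $\mathcal S$. Then all limit points of the iterates lie in $\mathcal S$.

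The series is a martingale bounded in $L^2$, so it converges almost surely, and $\Phi$ has the required properties. Since $\mathcal S$ is finite and the steps tend to zero, $x_t$ converges to a point of $\mathcal S$. The field $\bar g$ is smooth near each saddle, so [15] excludes the saddles. The limit is the goal. ∎
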